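# Coverage Simplifies the Analysis of Content Spread Recommendations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaoji, Ranu, Rastogi and Bhatt recommend at most $k$ new connections to each of $n$ users so as to maximize content spread in their restricted maximum probability path (RMPP) model. Their algorithm runs continuous greedy, rounds independently, and partitions the result into feasible sets. Their main theorem says that the best set achieves, in expectation, a fraction $(1-1/e)/(3+2\epsilon)$ of the optimum, where $\epsilon=\sqrt{8\ln(n)/k}$.

We give a short, self-contained proof. RMPP spread is a coverage function, which reduces the analysis of continuous greedy to a product formula and the analysis of rounding to one variance. When each set of the partition is maximal, as the original argument presupposes, the proof works for all $n$ and $k$ and gives the denominator $\min\{8,\,3+8/k\}$. A separate argument removes the maximality assumption and recovers the original bound for all $k$ and all sufficiently large $n$.

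**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** content spread, coverage functions, randomized rounding

## 1. INTRODUCTION

A social network can increase the reach of its content by suggesting new connections, but it can show each user only a few suggestions. Chaoji et al. [4] model this as the maximization of a spread function over edge sets with degrees at most $k$. Their main result, Theorem 4 of [4], is an approximation guarantee for an algorithm based on randomized rounding.

The original proof has three parts. A chain of product inequalities shows that spread is submodular. Vondrák's analysis of continuous greedy [12] is then invoked to obtain a good fractional solution. Finally, Chernoff and union bounds control all degrees after rounding, in order to bound the number of sets in the partition. The following example suggests that this number is the wrong quantity to study.

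**EXAMPLE 1.** *Let $k=1$, and let the candidate edges form many disjoint stars with $d$ edges each. Select every edge with probability $1/d$. With enough stars, some star is likely to be selected in full, so the partition needs $d$ sets. Yet a selected edge meets fewer than one other selected edge on average. Thus first fit puts it in one of the first three sets with probability more than $2/3$.* □

We therefore follow a single edge through the rounding. This suffices because spread is a weighted sum of requirements, each of which is satisfied by any one edge from a list. Our contributions are as follows.

- We express RMPP spread as a coverage function and use this form to analyze continuous greedy directly, including its step size and sampling error.
- For partitions into maximal sets, we prove the guarantee of [4] with the smaller denominator $\min\{8,3+8/k\}$. The complete proof is in Appendices A–C. It uses no result of [4] or [12], and no tail bound beyond those of Markov and Cantelli.
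- The procedure in [4] also permits non-maximal sets, which its proof does not cover. For these we prove the denominator $3+O(1/k)$, which gives the original bound for large $n$. The main proof does not depend on this supplement.

## 2. THE CONTENT MAXIMIZATION PROBLEM

We use the model of [4]. Let $G=(V,E)$ have $n$ nodes, and let $Z$ be a set of $m\ge1$ candidate edges outside $E$. Every node has a fixed sharing probability. The probability of a path is the product of the sharing probabilities of its nodes other than the last. Content $c$ starts at the nodes in $V(c)$.

For $X\subseteq Z$, let $q_X(j,i)$ be the largest probability of a path from $j$ to $i$ in $E\cup X$ that uses at most one edge of $X$. It is set to zero if there is no such path or if the value falls below a fixed threshold. The *RMPP spread* is

$$f(X)=\sum_{c}\sum_{i\in V}P_X(i,c),\qquad P_X(i,c)=1-\prod_{j\in V(c)}\bigl(1-q_X(j,i)\bigr).$$

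**DEFINITION 1.** *Given an integer $k\ge1$, a set $X\subseteq Z$ is feasible if every node lies on at most $k$ of its edges. We write $X_{opt}$ for a feasible set maximizing $f$, and $\mathrm{OPT}=f(X_{opt})$.* □

## 3. CONTENT SPREAD AS A COVERAGE FUNCTION

A path uses at most one new edge, so new edges never cooperate. The next theorem makes this precise.

**THEOREM 1.** *For the RMPP spread there are weights $\mu_S\ge0$, indexed by $S\subseteq Z$, such that*

$$f(X)=f(\emptyset)+\sum_{S:\,S\cap X\neq\emptyset}\mu_S\qquad\text{for all }X\subseteq Z. \tag{1}$$

PROOF. See Appendix A. □

Submodularity is an immediate consequence. The weights appear only in the analysis and are never computed.

## 4. THE APPROXIMATION GUARANTEE

We recall the algorithm of [4], with its parameters $\delta=m^2$ and $r=m^5$.

**Continuous relaxation.** For $\bar y\in[0,1]^Z$, a *sample from $\bar y$* contains each edge $g$ independently with probability $y_g$. Let $F(\bar y)$ be the expected value of $f$ on such a sample.

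**Continuous greedy algorithm.** Start at $\bar y=0$ and repeat the following $\delta$ times.

1. For each edge $g$, let $\hat w_g$ be the average of $f(R\cup\{g\})-f(R)$ over $r$ independent samples $R$ from $\bar y$.
2. Find a feasible set $Y$ maximizing $\sum_{g\in Y}\hat w_g$.
3. Add $1/\delta$ to $y_g$ for every $g\in Y$.

The output is an average of indicator vectors of feasible sets. Hence $\sum_{g\ni v}y_g\le k$ at every node $v$.

**THEOREM 2.** *For the RMPP spread, the output satisfies*

$$F(\bar y)\ge\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac1e\Bigr)\mathrm{OPT},$$

*both in expectation and with probability at least $1-1/m$.*

PROOF. See Appendix B. □

**Randomized rounding procedure.** Draw a sample $X$ from $\bar y$ and put $R_1=X$. In round $i$, start with $R_i$ and visit the nodes one at a time. A node that currently has $k'>k$ edges deletes $k'-k$ of them. The surviving edges form the feasible set $X_i$, and the deleted edges form $R_{i+1}$. When no edges remain, return the best $X_i$.

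Call the partition *maximal* if no edge of $R_{i+1}$ can be added to $X_i$ without violating feasibility, for every $i$. For instance, first fit, which puts each edge into the first set with room for it, gives a maximal partition. Section 5 explains why the proof in [4] presupposes this property.

**Analysis of the algorithm.** The guarantee stated in [4] is that, with high probability,

$$\mathbf E\bigl[\max_i f(X_i)\bigr]\ge\frac{1-1/e}{3+2\epsilon}\,\mathrm{OPT},\qquad \epsilon=\sqrt{\frac{8\ln n}{k}}. \tag{2}$$

The expectation can be read as taken over the whole algorithm, or over the rounding alone. Our main theorem covers both readings.

**THEOREM 3.** *Let $f$ be the RMPP spread, let the partition be maximal, and put $\rho=\min\{8,\,3+8/k\}$. Then*

$$\mathbf E\bigl[\max_i f(X_i)\bigr]\ge\frac{1-1/e}{\rho}\,\mathrm{OPT}.$$

*With probability at least $1-1/m$, the same bound holds for the expectation conditional on $\bar y$. Both statements imply the corresponding form of (2), for all $n$ and $k$.*

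PROOF. See Appendix C. □

For example, with $n=10^6$ and $k=10$, the denominator drops from about $9.6$ to $3.8$.

## 5. DISCUSSION

Appendix B of [4] bounds the number of sets by arguing that an edge which fits into one of the first few sets need not go into a later one. This is maximality. The deletion procedure can produce any maximal partition: in round $i$, first visit the nodes that have $k$ edges in the desired set $X_i$, and let them delete their other edges. Arbitrary deletions, however, need not give a maximal partition.

**EXAMPLE 2.** *Let $k=1$ and let $X$ be a path with $L$ edges. Visit the nodes from left to right, and let each node with two edges delete its left edge. Only the rightmost edge survives each round. The procedure produces $L$ sets, although every degree is at most two.* □

Thus a bound on the degrees does not bound the number of sets under arbitrary deletions. Our approach still applies, because it uses only the first few sets.

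**THEOREM 4.** *There is an absolute constant $K$ with the following property. For the RMPP spread and any choice of node orders and deletions, both expectation bounds of Theorem 3 hold with $3+K/k$ in place of $\rho$. In particular, (2) holds for every $k$ whenever $32\ln n\ge K^2$.*

PROOF. See Appendix D. □

The constant $K$ is large and we have not optimized it. For non-maximal partitions we therefore obtain (2) in the asymptotic sense of a high-probability statement, and we do not claim it for small $n$.

## 6. RELATED WORK

**Content spread:** The model, the algorithm and the bound (2) are due to Chaoji et al. [4]. Fixing random choices in advance to expose coverage structure is the method of Kempe, Kleinberg and Tardos [10]. Closest to Theorem 1 is the work of Swift et al. [11]. They split spread into distance levels to obtain a coverage linear program, in a variant of RMPP that uses only the best path to each node.

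**Continuous greedy and rounding:** The recurrence in Appendix B is Vondrák's [12, 3]. We verify it directly for coverage functions. Bounding the survival probability of a selected element, and ordering the elements to transfer that bound to the objective, are ideas from rounding with alterations [1] and contention resolution [5]. Here they are applied to the union of the first three or four sets. Appendix D also uses the fourth moment method [2] and a variance analogue of the tail bound for read-two families [9].

**Other algorithms:** Better ratios are known for monotone submodular maximization under degree constraints. Ordinary greedy achieves $1/3$ [8, 3], and local search approaches $1/2$ [6]. Ferdous et al. [7] compare these ratios with (2). Those results concern different algorithms and say nothing about the sets $X_i$.

## 7. CONCLUSION

The coverage form of RMPP spread gives an elementary proof of the guarantee of [4] for maximal partitions, with a ratio that does not depend on the size of the network. With additional work, the same approach handles arbitrary deletions in large networks. Finding a small constant $K$ for that case remains open.

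## APPENDIX

## A. PROOF OF THEOREM 1

Fix $i$ and $c$, and draw independent uniform numbers $U_j\in[0,1]$ for $j\in V(c)$. Let $A_X$ be the event that $U_j<q_X(j,i)$ for some $j$. Then $\Pr[A_X]=P_X(i,c)$.

A path uses at most one new edge, so $q_X(j,i)$ is the maximum of $q_\emptyset(j,i)$ and the values $q_{\{g\}}(j,i)$ for $g\in X$. Hence $A_X=A_\emptyset\cup\bigcup_{g\in X}A_{\{g\}}$. It follows that $P_X(i,c)-P_\emptyset(i,c)$ is the probability that $X$ meets the random set

$$S_{i,c}=\{g\in Z: A_{\{g\}}\text{ occurs and }A_\emptyset\text{ does not}\}.$$

Take $\mu_S=\sum_{i,c}\Pr[S_{i,c}=S]$. □

Subtracting the constant $f(\emptyset)\ge0$ does not change the algorithm, and adding it back preserves any ratio at most one. **From now on we assume $f(\emptyset)=0$.**

## B. PROOF OF THEOREM 2

Put $\pi_S=\prod_{g\in S}(1-y_g)$, the probability that a sample misses $S$. Let $w_g=\mathbf E[f(R\cup\{g\})-f(R)]$ be the quantity that $\hat w_g$ estimates. By (1),

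$$F(\bar y)=\sum_S\mu_S(1-\pi_S),\qquad w(Y):=\sum_{g\in Y}w_g=\sum_S\mu_S\,\pi_S\,|S\cap Y|.$$

Consider iteration $l$, which starts at value $F_l$ and has total estimation error $\Delta_l=\sum_g|\hat w_g-w_g|$. Since $Y$ maximizes $\hat w$,

$$w(Y)+\Delta_l\ \ge\ w(X_{opt})\ \ge\sum_{S:\,S\cap X_{opt}\ne\emptyset}\mu_S\pi_S\ \ge\ \mathrm{OPT}-F_l .$$

With $j=|S\cap Y|\le m$, the update multiplies $\pi_S$ by at most

$$\Bigl(1-\frac1\delta\Bigr)^j\le1-\frac j\delta+\frac{j^2}{2\delta^2}\le1-\gamma j,\qquad\text{where }\gamma=\frac1\delta\Bigl(1-\frac1{2m}\Bigr).$$

Therefore $F_{l+1}-F_l\ge\gamma\,w(Y)\ge\gamma(\mathrm{OPT}-F_l-\Delta_l)$. Unrolling from $F_0=0$ gives

$$F_\delta\ge\beta\,(\mathrm{OPT}-\Delta),\qquad\beta=1-(1-\gamma)^\delta,$$

where $\Delta$ is a fixed convex combination of the $\Delta_l$. By concavity, $\beta\ge1-e^{-\gamma\delta}\ge(1-\frac1{2m})(1-\frac1e)$.

Each $\hat w_g$ averages $r$ independent values in $[0,f(\{g\})]\subseteq[0,\mathrm{OPT}]$. Given the past, its variance is thus at most $\mathrm{OPT}^2/(4r)$. The triangle inequality in $L^2$ gives

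$$\sqrt{\mathbf E[\Delta^2]}\le\frac{m\cdot\mathrm{OPT}}{2\sqrt r}=\frac{\mathrm{OPT}}{2m^{3/2}}.$$

So $\Delta\le\mathrm{OPT}/(2m)$ holds in expectation and, by Markov's inequality for $\Delta^2$, with probability at least $1-1/m$. Finally, $(1-\frac1{2m})^2\ge1-\frac1m$. □

## C. PROOF OF THEOREM 3

We use Cantelli's inequality: if $D$ has variance at most $\sigma^2$ and $\lambda>0$, then $\Pr[D<\mathbf E D+\lambda]\ge(1+\sigma^2/\lambda^2)^{-1}$. Sets $X_i$ beyond the last round are taken to be empty.

**Rounding.** Fix $\bar y$, an integer $t\ge3$, and a set $S$ with an order on its edges. Condition on $g=uv$ being the first edge of $S$ that lies in $X$. This fixes $g$ and the earlier edges of $S$, and leaves all other edges independent. So the number $D$ of edges of $X\setminus\{g\}$ at $u$ or $v$ is a sum of independent indicators, with $\operatorname{Var}D\le\mathbf E D\le2k$.

If $g$ lies in none of $X_1,\dots,X_t$, then by maximality each of these sets has $k$ edges at $u$ or $k$ edges at $v$. This forces $D\ge tk$. By Cantelli's inequality with $\lambda=(t-2)k$, the edge $g$ lies in one of the first $t$ sets with conditional probability at least

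$$p=\Bigl(1+\frac{2}{(t-2)^2k}\Bigr)^{-1}.$$

Averaging over $g$ and applying (1), we get

$$t\,\mathbf E\bigl[\max_if(X_i)\bigr]\ \ge\ \sum_S\mu_S\Pr[S\text{ meets }X_1\cup\dots\cup X_t]\ \ge\ p\sum_S\mu_S\Pr[S\text{ meets }X]\ =\ p\,F(\bar y). \tag{3}$$

**The constants.** If $m=1$, the only estimate is exact and the algorithm is optimal. Let $m\ge2$. By Theorem 2, it suffices to show that the factor lost in rounding, multiplied by $m/(m-1)$, is at most $\rho$.

- If $m\le k$, then $X_1=X$, and the product is at most $2$.
- If $k<m\le3k$, then always $D<3k$, so (3) holds with $t=3$ and $p=1$. The product is at most $3(1+1/k)\le\rho$.
- If $m>3k$, then $m/(m-1)\le1+\frac1{3k}$. For $k\ge2$, taking $t=3$ gives $(3+\frac6k)(1+\frac1{3k})\le3+\frac8k=\rho$. For $k=1$, taking $t=4$ gives $6\cdot\frac43=8=\rho$.

Since $m\ge2$ forces $n\ge3$, we have $2\epsilon\ge\sqrt{32/k}$. This is at least $5$ when $k=1$, and at least $8/k$ when $k\ge2$. Hence $\rho\le3+2\epsilon$, which gives (2). □

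## D. PROOF OF THEOREM 4

The case $m\le k$ is handled as in Appendix C, so let $m>k$. Condition as in that appendix. Then $X=X'\cup\{uv\}$, where $X'$ contains each edge $h\ne uv$ independently with a probability $z_h$, and these probabilities sum to at most $k$ at every node. We show that, for an absolute constant $C$,

$$\Pr[uv\in X_1\cup X_2\cup X_3]\ge(1+C/k)^{-1}. \tag{4}$$

Then (3) and Theorem 2 give the denominator $3(1+C/k)(1+1/k)\le3+K/k$ with $K=6C+3$. Also, $K/k\le2\epsilon$ whenever $K^2\le32\ln n$.

To prove (4), it suffices to show that the probability has a positive lower bound depending only on $k$, and that it is $1-O(1/k)$ for large $k$. Let $d(a)$ be the degree of a node $a$ in $X'$. We repeatedly use that, in round $i$, a node deletes no more edges than the excess of its degree in $R_i$ over $k$.

**A positive bound for each $k$.** Let each node mark its $k$ most probable edges other than $uv$, or all of them if it has fewer. An edge $h$ that it leaves unmarked has $z_h\le k/(k+1)$, and so $1-z_h\ge e^{-(k+1)z_h}$.

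Consider $u$, $v$ and the other ends of the edges they mark, at most $2k+2$ nodes in all. With probability at least $e^{-k(k+1)(2k+2)}$, each of these nodes has only edges marked by itself in $X'$. In that event, the neighbors of $u$ and $v$ in $X'$ never delete anything, and $u$ and $v$ delete at most one edge each in round 1.

So $R_2$ has at most two edges meeting $\{u,v\}$. If $uv$ is one of them, at most one of them is deleted in round 2. Hence $uv$ is not deleted in round 3.

**Large $k$.** Call an edge $h\neq uv$ *light* if $z_h<1/2$. Call a node *rigid* if its light edges have total probability less than $1$. Call an ordered pair $(a,b)$ with $z_{ab}>0$ *good* unless $ab$ is light and $b$ is rigid. Put $\kappa=1/28$.

*Step 1: for a good pair, $\Pr[d(b)>k\mid ab\in X']\le1-\kappa$.* Let $B$ count the edges of $X'$ at $b$ other than $ab$. Put $W=B-\mathbf EB$ and $\sigma^2=\operatorname{Var}B$. We need $\Pr[B<k]\ge\kappa$.

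If $\sigma^2\ge1/4$, then $\mathbf EW^4\le3\sigma^4+\sigma^2\le7\sigma^4$. The Hölder and Cauchy–Schwarz inequalities give

$$\frac{\sigma^2}{7}\le\frac{\sigma^6}{\mathbf EW^4}\le(\mathbf E|W|)^2=4\bigl(\mathbf E[W\mathbf 1_{W<0}]\bigr)^2\le4\sigma^2\Pr[W<0].$$

Since $\mathbf EB\le k$, this suffices.

If $\sigma^2<1/4$, the light edges at $b$ other than $ab$ have total probability below $1/2$. As the pair is good, $ab$ cannot be light. Thus $\mathbf EB\le k-1/2$, and Cantelli's inequality gives $\Pr[B<k]\ge1/2$.

*Step 2: a load that is rarely close to $k$.* Let $N_a$ count the good pairs $(a,b)$ with $ab\in X'$ and $d(b)>k$. Let $L_a$ count the light edges of $X'$ at $a$ if $a$ is rigid, and put $L_a=0$ otherwise. Define

$$T_a=(d(a)-k)_+ +N_a+L_a .$$

By Step 1, $\mathbf EN_a\le(1-\kappa)k$. Write $N_a=\sum_bI_b$, where the indicator $I_b$ depends only on the edges at $b$. Expand each $I_b$ in the orthonormal basis of products of standardized edge indicators. A nonconstant basis element occurs in at most two of the $I_b$, because an edge has two ends. By Cauchy–Schwarz,

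$$\operatorname{Var}N_a\le2\sum_b\operatorname{Var}I_b\le2k.$$

Also $\mathbf E[(d(a)-k)_+^2]\le\operatorname{Var}d(a)\le k$ and $\mathbf EL_a<1$. Applying Markov's or Chebyshev's inequality to each of the three terms, with deviation $\kappa k/6$, gives

$$\Pr[T_a>(1-\kappa/2)k]=O(1/k). \tag{5}$$

*Step 3: the first two rounds.* A rigid node $b$ has at most $T_b+3$ edges in $R_2$. Indeed, it deletes at most $(d(b)-k)_++1$ edges itself. At most two more are deleted by $u$ or $v$, and every other deleted edge at $b$ is counted by $N_b$ or $L_b$.

Now consider the edges at $u$ that are deleted in round 2. Node $u$ deletes at most $(d(u)-k)_++1$ of them, and $v$ deletes at most one. Those deleted by other non-rigid nodes are counted by $N_u$. Those deleted by other rigid nodes are counted by

$$M=\#\{b: ub\in X',\ T_b+3>k\}.$$

So $u$ has at most $T_u+2+M$ edges in $R_3$.

Adding the edge $ub$ to $X'$ raises each of the three terms of $T_b$ by at most one. For $k\ge12/\kappa$, inequality (5) therefore gives

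$$\mathbf EM\le\sum_bz_{ub}\Pr[T_b+6>k]=O(1).$$

By Markov's inequality and (5), with probability $1-O(1/k)$ we have both $M\le\kappa k/4$ and $T_u\le(1-\kappa/2)k$. Then $u$ has at most $k$ edges in $R_3$. The same holds for $v$. So with probability $1-O(1/k)$ the edge $uv$ is not deleted in round 3, which proves (4). □
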